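\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\f}{{\mathfrak f}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\ICM}{\texttt{ICM}}
\newcommand{\LTM}{\texttt{LTM}}

\title{Greed versus Safety for Adaptive Influence Maximization\\ in Triggering Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Peng, Schoenebeck, and Tao showed that adaptive greedy seeding can beat non-adaptive greedy seeding by an unbounded factor, that it can also lose a $1/e$ fraction to it, and that a conservative variant never loses. We ask whether a policy can keep the gain and avoid the loss. For triggering models with full-adoption feedback, we find the exact trade-off in two senses.

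Our first result concerns arbitrary policies that are not told the budget. If such a policy obtains an $\alpha$ fraction of the expected spread of adaptive greedy at every budget, then the best ratio it can guarantee against non-adaptive greedy is exactly $1-\alpha/e$. The impossibility holds with unlimited computation, and even when the budget is known to be one of two consecutive integers. In particular, no risk-free policy of this kind can guarantee any constant fraction of adaptive greedy.

Our second result concerns a known budget and greedy choices with relative error $\varepsilon$. For every $\varepsilon\in[0,1)$, the worst-case ratio of the \emph{best} such adaptive policy to the \emph{worst} such non-adaptive algorithm is exactly $1-(1-\varepsilon)/e$. This ratio was previously known for $\varepsilon=o(1/k)$, where $k$ is the budget. For the independent cascade and linear threshold models, with full-adoption or myopic feedback, the formula holds up to an additive $5\varepsilon^2$ when $0<\varepsilon\le1/10$.
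\end{abstract}

\section{Introduction}
In \emph{influence maximization}, we are given a social network, a random diffusion process on it, and a budget $k$. The goal is to choose $k$ seeds that infect as many vertices as possible in expectation (Kempe, Kleinberg, \& Tardos, 2003). In the adaptive version, the seeds are chosen one at a time, and the effect of each is observed before the next is chosen (Golovin \& Krause, 2011). Both versions are usually solved greedily.

Chen, Peng, Schoenebeck, and Tao (2022) compared the two greedy methods through their ratio, the \emph{greedy adaptivity gap}. They found that switching to the adaptive method is a gamble. In triggering models with full-adoption feedback, the ratio can be arbitrarily large, and it can also be as small as $1-1/e$. They then gave a risk-free policy, which follows the non-adaptive greedy order and skips vertices known to be infected. That policy never loses, but it misses the unbounded gain in their example.

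It is natural to hope for a policy with both virtues, and there is some evidence that the loss is cheap to avoid. The known examples in which adaptivity hurts rest on near-ties. They were shown to survive a relative error of $o(1/k)$ in the greedy choices, and in the experiments of Chen et al.\ on the linear threshold example, sampling noise alone often steers the adaptive policy to the better seeds. So one might expect that a policy which overrules the greedy choice with some care would lose almost nothing.

In this paper, we show that this is false in the worst case. Keeping an $\alpha$ fraction of what adaptive greedy offers costs an $\alpha/e$ fraction of what non-adaptive greedy achieves. The price is the same whether the fraction is required of the total spread at every budget or of the marginal gain at every step.

\subsection{Our Results}
Our first result, in Section~\ref{sect:tradeoff}, applies to every policy. For each $\tau>0$, we construct a triggering model and a budget $K$ such that, with full-adoption feedback, every policy $\pi$ satisfies
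\[
\frac{\text{spread of $\pi$ with $K$ seeds}}{\text{spread of non-adaptive greedy with $K$ seeds}}
+\frac1e\cdot\frac{\text{spread of $\pi$ with $K+1$ seeds}}{\text{spread of adaptive greedy with $K+1$ seeds}}\le1+\tau .
\]
Tossing one biased coin to choose between adaptive greedy and the risk-free policy attains this trade-off at all budgets. In this sense the two policies of Chen et al.\ cannot be improved. When the budget is known, one can simulate both and run the better one, as they recommend. Our result shows that an uncertainty of a single seed defeats this approach and every substitute for it.

Our second result, in Section~\ref{sect:inf}, lets the policy know the budget but requires every seed to have at least $1-\varepsilon$ times the largest marginal gain. Following Chen et al., we compare the best such adaptive policy with the worst such non-adaptive algorithm. For triggering models with full-adoption feedback, the infimum of this ratio is exactly $1-(1-\varepsilon)/e$ for every $\varepsilon\in[0,1)$. Hence, even if any seed with one percent of the best marginal gain is acceptable, there is an instance on which every acceptable adaptive policy is worse than every acceptable non-adaptive algorithm. For the independent cascade model (\ICM) and the linear threshold model (\LTM), under either feedback model, we obtain the same formula up to $5\varepsilon^2$ for $0<\varepsilon\le1/10$.

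Both exact results use a gadget that we call a \emph{lock} (Section~\ref{sect:lock}). Its probes are very unlikely to infect its output. Together, however, they reveal which further seed will almost certainly do so, and no proper subset of them does. The lock has two more consequences for triggering models with full-adoption feedback. A policy that knows only that the budget is at most $K$ cannot guarantee more than $1/K$ of the adaptive optimum (Theorem~\ref{thm:opt}). Also, the greedy adaptivity gap is unbounded with just two seeds, for every error $\varepsilon<1$ (Section~\ref{sect:sup}).

The lock mixes \ICM{} and \LTM{} vertices, as does the unbounded example of Chen et al. Our instances are very large, and we do not optimize their size. Table~\ref{tab:results} compares the results.

\begin{table}[t]
\centering\small
\begin{tabular}{|p{5.4cm}|p{4.2cm}|p{5.2cm}|}
\hline
question & Chen et al.\ (2022) & this paper\\
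\hline\hline
ratio to non-adaptive greedy when keeping an $\alpha$ fraction of adaptive greedy at all budgets
& $1-1/e$ attained at $\alpha=1$, and $1$ attained at $\alpha=0$
& exactly $1-\alpha/e$, over all policies (Thm~\ref{thm:tradeoff})\\
\hline
infimum of the gap with error $\varepsilon$
& tends to $1-1/e$ if $\varepsilon=o(1/k)$
& exactly $1-(1-\varepsilon)/e$ for all $\varepsilon<1$ (Thm~\ref{thm:inf})\\
\hline
the same for \ICM{} and \LTM, with either feedback model
& tends to $1-1/e$ if $\varepsilon=o(1/k)$
& the same formula up to $5\varepsilon^2$, for $0<\varepsilon\le1/10$ (Thm~\ref{thm:inf})\\
\hline
unbounded gap with error $\varepsilon$
& $k\to\infty$ and $\varepsilon=O(k^{-2-c})$
& $k=2$ and any $\varepsilon<1$ (Thm~\ref{thm:sup})\\
\hline
\end{tabular}
\caption{Summary of results. Except in the third row, the setting is the triggering model with full-adoption feedback.}
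\label{tab:results}
\end{table}

\subsection{Related Work}
Kempe et al.\ (2003) proved that the expected spread in a triggering model is submodular, so the analysis of Nemhauser, Wolsey, and Fisher (1978) applies to non-adaptive greedy. Golovin and Krause (2011) proved that \ICM{} with full-adoption feedback is adaptive submodular. In that setting adaptive greedy is within $1-1/e$ of the adaptive optimum at every budget. Triggering models lack this property in general. Fujii and Sakaue (2019) bounded how far they can be from it on bipartite graphs.

Most later work studies the adaptivity gap, which compares the two optima, in \ICM. With myopic feedback, Peng and Chen (2019) showed that it is constant. With full-adoption feedback, bounds were given by Chen and Peng (2019) and by D'Angelo, Poddar, and Vinci (2023). Recently, de Azevedo and Hennebelle (2026) gave a lower bound of $(3+\sqrt5)/2$ and an upper bound of $O(\log n/\log\log n)$ for $n$-vertex graphs. Uncertain budgets were studied for non-adaptive submodular maximization by Rubinstein and Zhao (2022). We know of no earlier impossibility result for combining the guarantees of the two greedy methods.

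We use several earlier ideas. Our grids of geometrically shrinking rows are versions of the classical tight example for greedy. The use of a random edge to send the two greedy methods along different sides of such a grid is due to Chen et al.\ (2022). So is the use of linear threshold in-trees, with a seed candidate for each combination of leaves in many copies of the tree. Their policy searches a tree leaf by leaf. What is new in the lock is that a sparse random infection of the leaves does the search at almost no risk, with a sharp threshold in the number of probes. Finally, the policy in Section~\ref{sect:lower} follows a recommendation unless another choice is better by a fixed factor. Mahdian, Nazerzadeh, and Saberi (2007) used a rule of this kind for online advertising.

\section{Preliminaries}

\subsection{Triggering Model}
\begin{definition}[Kempe et al., 2003]
A \emph{triggering model} consists of a directed graph $G=(V,E)$ and, for each vertex $v$, a distribution over sets of in-neighbors of $v$. Each $v$ independently draws a set $T_v$ from its distribution, and an edge $(u,v)$ is \emph{live} if $u\in T_v$. A seed set $S$ infects the set $I(S)$ of vertices reachable from $S$ along live edges. We write $\sigma(S)=\E|I(S)|$.
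\end{definition}

Suppose the edges have weights $w(u,v)\in(0,1]$. An \emph{IC vertex} $v$ puts each in-neighbor $u$ in $T_v$ independently with probability $w(u,v)$. An \emph{LT vertex} has incoming weights summing to at most $1$. It takes $T_v=\{u\}$ with probability $w(u,v)$, and $T_v=\emptyset$ with the remaining probability. All vertices are IC vertices in \ICM, and all are LT vertices in \LTM. A \emph{mixture of \ICM{} and \LTM} may have both kinds.

\subsection{Policies and Greedy Algorithms}
With \emph{full-adoption feedback}, seeding $S$ reveals the status of every edge leaving $I(S)$. With \emph{myopic feedback}, it reveals the status of every edge leaving $S$. A \emph{history} $H$ lists the seeds chosen so far and the feedback received. A \emph{policy} chooses the next seed from the history, possibly at random. It may depend on the instance in any way. We write $\sigma^\f(\pi,k)$ for the expected number of vertices infected by the first $k$ seeds of $\pi$ under full-adoption feedback. Budgets are at most $|V|$.

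After a history $H$ with seed set $S$, the \emph{gain} of a vertex $v$ is
\[
\E\big[\,|I(S\cup\{v\})|-|I(S)|\ \big|\ H\,\big].
\]
For a non-adaptive algorithm, the gain is $\sigma(S\cup\{v\})-\sigma(S)$. The adaptive greedy policy $\pi^g$ and the non-adaptive greedy algorithm always choose a vertex of largest gain, with ties broken in a fixed order. Let $S^g(k)$ be the first $k$ seeds of the latter. The risk-free policy $\pi^{g-}$ seeds the first vertex in the non-adaptive greedy order that is not known to be infected.

\begin{theorem}[Chen et al., 2022, Sections 3.2 and 6]\label{thm:known}
For every triggering model and every $k$,
\[
\sigma^\f(\pi^g,k)\ge(1-1/e)\,\sigma(S^g(k))\qquad\text{and}\qquad\sigma^\f(\pi^{g-},k)\ge\sigma(S^g(k)).
\]
\end{theorem}

\subsection{Robust Greedy Adaptivity Gap}
Fix $\varepsilon\in[0,1)$. A vertex is \emph{admissible} at a step if its gain is at least $1-\varepsilon$ times the largest gain. A policy or a non-adaptive algorithm is \emph{$\varepsilon$-greedy} if it only chooses admissible vertices.

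\begin{definition}
Fix a triggering model, a feedback model, and a budget. The \emph{robust greedy adaptivity gap} $\Gamma_\varepsilon$ is the supremum, over $\varepsilon$-greedy policies $\pi$ and $\varepsilon$-greedy non-adaptive algorithms $A$, of the expected spread of $\pi$ divided by the expected spread of $A$.
\end{definition}

This is the supremum considered in Section 5.2 of Chen et al.\ (2022). They also allow each step to fail with a small probability, which we address in Remark~\ref{rem:delta}.

\begin{remark}[Mass]\label{rem:mass}
Each construction has a large integer parameter $W$, which is chosen last. A set of \emph{mass} $x$ consists of $xW$ vertices with no outgoing edges. All masses are rational, and $W$ is a multiple of their denominators. To \emph{attach} such a set to a vertex $v$ is to add an edge of weight $1$ from $v$ to each of its members. The budget and the number of other vertices do not depend on $W$.

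We measure gains and spreads in units of $W$. The other vertices, and any seeds placed directly on mass vertices, contribute $O(1/W)$ uniformly over all policies, and we omit these terms. Every comparison that forces a greedy choice below is strict, with a margin independent of $W$, so the omitted terms do not affect it.
\end{remark}

\section{The Lock}\label{sect:lock}
A \emph{lock} is a graph with an output vertex, called the \emph{root}, and two kinds of input vertices, called \emph{probes} and \emph{keys}. Inputs have no incoming edges. An \emph{attempt} is an adaptive, possibly randomized procedure that seeds inputs one at a time with full-adoption feedback. It is \emph{premature} if it never seeds a key after all the probes have been seeded.

\begin{lemma}\label{lem:lock}
For all integers $m,T\ge1$ and every $\eta\in(0,1)$, there is a lock with $m$ probes, which is a mixture of \ICM{} and \LTM, such that the following hold.
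\begin{enumerate}
\item[(a)] Every premature attempt with at most $T$ seeds infects the root with probability at most $\eta$.
\item[(b)] There is a rule that selects a key from the feedback of the $m$ probes, such that the probes and this key infect the root with probability at least $1-\eta$.
\end{enumerate}
\end{lemma}

We first give the idea. The lock is a deep binary tree in which a hidden random path joins the root to one leaf. Each probe infects a small random fraction of the leaves, so it rarely hits this leaf. However, it infects the same small fraction of the vertices that hang off the path, and each of them gives away one turn of the path. In a deep tree, every probe therefore shrinks the set of likely leaves by an exponential factor. A key is a set of leaves, and we limit its size so that all $m$ factors are needed.

\begin{proof}
Let $p=\eta/(2m)$ and $p_j=1-(1-p)^j$. Fix $a,b$ with $p_{m-1}<a<b<p_m$, and let $L$ be a large integer. The lock is as follows.
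\begin{itemize}
\item Take a complete binary tree of depth $L$, with edges directed toward the root. Each internal vertex is an LT vertex with weight $1/2$ from each child. The leaves are IC vertices.
\item Each probe has an edge of weight $p$ to every leaf.
\item For each set $A$ of at most $2^{(1-b)L}$ leaves, there is a key with an edge of weight $1$ to every leaf in $A$.
\end{itemize}
Each internal vertex chooses exactly one child. Following these choices from a tree vertex $w$ leads to a leaf $\ell(w)$. When only inputs are seeded, $w$ is infected if and only if $\ell(w)$ is. The choices followed from the root form the \emph{main path}, which ends at a leaf $\ell^*$. At each depth $i=1,\dots,L$, let the \emph{side vertex} $y_i$ be the sibling of the main path's vertex. Let $D$ be the number of side vertices currently infected.

The leaves $\ell(y_1),\dots,\ell(y_L)$ are distinct. So the number of side vertices infected by a fixed set of $j$ probes has distribution $\mathrm{Bin}(L,p_j)$.

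Consider a history $H$ in which the root is not infected. The choice of a vertex with an infected child is known. The choices of the other internal vertices are still independent and uniform. Let $\mu$ be the conditional distribution of $\ell^*$. It is supported on leaves whose path to the root has no infected vertex. For such a leaf $\ell$, let $D(\ell)$ be the number of infected siblings along this path. Each infected sibling removes one fair coin toss, so
\begin{equation}\label{eq:posterior}
\mu(\ell)=2^{D(\ell)-L},\qquad\text{and}\qquad D(\ell^*)=D.
\end{equation}

For (b), seed all the probes. If the root is infected, select any key. Otherwise select $A=\{\ell:\mu(\ell)\ge2^{(b-1)L}\}$, which has at most $2^{(1-b)L}$ elements. By \eqref{eq:posterior}, this fails only if $D<bL$. By Hoeffding's inequality, that has probability at most $\exp(-2(p_m-b)^2L)$, which is at most $\eta$ for large $L$.

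For (a), the difficulty is that keys can themselves be used to gather information. Call a step \emph{lucky} if it seeds a key while the root is uninfected, and this key newly infects the root or a side vertex. Let $q_t$ be the probability that one of the first $t$ steps is lucky. Let $B$ be the event that some set of $m-1$ probes would infect more than $aL$ side vertices. Then $\Pr(B)\le m\exp(-2(a-p_{m-1})^2L)$.

Suppose step $t$ seeds the key $A$ after a history $H$ in which the root is uninfected. The root becomes infected with probability $\mu(A)$. Now fix $i$, and consider the outcomes in which $y_i$ is uninfected before this step. In these outcomes the parent of $y_i$ has no infected child. Reversing the choice of that parent is an involution of these outcomes that preserves their conditional probabilities, and it exchanges $\ell(y_i)$ with $\ell^*$. Hence $y_i$ is newly infected with probability at most $\mu(A)$. By \eqref{eq:posterior} and the bound on $|A|$, the step is lucky with conditional probability at most
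\[
(L+1)\,\mu(A)\le(L+1)\left(2^{-(b-a)L}+\Pr(D>aL\mid H)\right).
\]
The attempt is premature, so at most $m-1$ probes have been seeded. Thus $D>aL$ implies that $B$ holds or that an earlier step was lucky. Put $\xi=2^{-(b-a)L}+\Pr(B)$. Averaging over histories gives
\[
q_t\le q_{t-1}+(L+1)(\xi+q_{t-1}).
\]
Equivalently, $q_t+\xi\le(L+2)(q_{t-1}+\xi)$, so $q_T\le(L+2)^T\xi$. Since $\xi$ is exponentially small in $L$, we have $q_T\le\eta/2$ for large $L$.

The root is infected only if some step is lucky or some probe has a live edge to $\ell^*$. The latter has probability at most $mp=\eta/2$. This proves (a).
\end{proof}

A policy on a larger graph could simply seed the root. We make this unprofitable by using many copies. A \emph{bank} with \emph{prize} $P$ consists of $N$ copies of the tree, with mass $P/N$ attached to each root. The same $m$ vertices serve as the probes of all copies. For each way of selecting one key in every copy, there is a single \emph{key vertex} with the edges of all the selected keys. When a bank is part of a larger graph, its probes may have further outgoing edges, and no other edges join it to the rest of the graph.

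\begin{corollary}\label{cor:bank}
For all $m,T\ge1$, $\eta\in(0,1)$, and rational $P>0$, there is a bank with $m$ probes and prize $P$ with the following properties under full-adoption feedback.
\begin{enumerate}
\item[(a)] Suppose a policy seeds at most $T$ vertices of any kind, and seeds a key vertex after all the probes with probability $\lambda$. Then it infects expected prize mass at most $(\lambda+\eta)P$.
\item[(b)] The probes, followed by a key vertex selected from their feedback, infect expected prize mass at least $(1-\eta)P$.
\end{enumerate}
\end{corollary}
\begin{proof}
Use $N\ge2T/\eta$ locks with error $\eta/2$. Part (b) follows from Lemma~\ref{lem:lock}(b).

For (a), fix one copy. Stop the policy just before it seeds a tree vertex of this copy, or a key vertex after all the probes. The triggering sets outside the copy are independent of those inside, so the stopped policy is a randomized premature attempt. It infects the root with probability at most $\eta/2$. The second reason for stopping occurs with probability at most $\lambda$, and the first applies to at most $T$ copies in any run. Summing over the copies gives $(\eta/2+\lambda+T/N)P\le(\lambda+\eta)P$.
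\end{proof}

\section{Trade-off between the Two Greedy Algorithms}\label{sect:tradeoff}
In this section, the same policy is evaluated at several budgets, and feedback is full-adoption. We show that randomizing between $\pi^g$ and $\pi^{g-}$ is an optimal compromise.

\begin{theorem}\label{thm:tradeoff}
\leavevmode
\begin{enumerate}
\item[(a)] For every $\tau>0$, there are a mixture of \ICM{} and \LTM{} and a budget $K$ such that every policy $\pi$ satisfies
\begin{equation}\label{eq:tradeoff}
\frac{\sigma^\f(\pi,K)}{\sigma(S^g(K))}+\frac1e\cdot\frac{\sigma^\f(\pi,K+1)}{\sigma^\f(\pi^g,K+1)}\le1+\tau.
\end{equation}
\item[(b)] For every $\alpha\in[0,1]$ and every triggering model, there is a randomized policy $\pi$ such that, for all $k$,
\[
\sigma^\f(\pi,k)\ge\alpha\,\sigma^\f(\pi^g,k)\qquad\text{and}\qquad\sigma^\f(\pi,k)\ge\left(1-\frac\alpha e\right)\sigma(S^g(k)).
\]
\end{enumerate}
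\end{theorem}

On the instance in (a), a policy that matches non-adaptive greedy with $K$ seeds gets at most an $e\tau$ fraction of adaptive greedy with $K+1$ seeds. A policy that matches adaptive greedy with $K+1$ seeds gets at most a $1-1/e+\tau$ fraction of non-adaptive greedy with $K$ seeds.

We prove the theorem in Section~\ref{sect:tradeoffproof}. In Section~\ref{sect:opt}, we consider the adaptive optimum as the benchmark.

\subsection{Tight Example}\label{sect:tradeoffproof}
We start from a grid on which adaptive greedy takes the rows and non-adaptive greedy takes the columns, which are better. We then make the seeds of adaptive greedy the probes of a bank with a very large prize. A policy can collect the prize at step $K+1$ only by repeating all the mistakes of adaptive greedy before it.

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
For (b), run $\pi^g$ with probability $\alpha$ and $\pi^{g-}$ otherwise, and apply Theorem~\ref{thm:known}.

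For (a), let $k$ be large and $K=k+1$. Put $\theta=2/(2k-1)$ and $\rho_t=(1-\theta)^t$. Then $(k-1)\theta<1<k\theta$, and $\rho_k\to1/e$ as $k\to\infty$. The instance is as follows, with IC vertices everywhere outside the bank.
\begin{itemize}
\item There are \emph{columns} $u_1,\dots,u_k$ and \emph{rows} $v_1,\dots,v_k$. For all $t,j\in\{1,\dots,k\}$, a set of mass $\theta\rho_{t-1}$ is attached to both $v_t$ and $u_j$. Each column also has a private set of mass $\rho_k$, so its total mass is $1$.
\item A vertex $v_0$ has mass $3$ attached, and a vertex $y$ has mass $1$ attached. The edge $(v_0,y)$ has weight $1-1/k$, and the edge $(u_1,y)$ has weight $1$.
\item The vertices $v_0,\dots,v_k$ are the probes of a bank from Corollary~\ref{cor:bank}, with $T=k+2$, prize $k^2$, and an error $\eta\le k^{-2}$ to be fixed below.
\end{itemize}
The mass outside the bank is $k+4$.

We first follow the two greedy methods while ignoring the prize. Both begin with $v_0$, whose gain is at least $3$, since every other gain is at most $2$.

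For the non-adaptive algorithm, $u_1$ then has gain $1+1/k$, and every other gain is at most $k\theta=1+1/(2k-1)$. So $u_1$ is chosen. From then on, each unseeded column has gain $1$ and each row has gain at most $(k-1)\theta<1$. So all the columns are chosen.

For the adaptive policy, suppose $v_0$ infects $y$, which has probability $1-1/k$. After $v_0,\dots,v_{t-1}$, the row $v_t$ has gain $k\theta\rho_{t-1}$. Later rows have smaller gains, and each column has gain $\rho_{t-1}$. So the policy chooses $v_1,\dots,v_k$ in order.

These strict comparisons have a smallest margin $\kappa>0$, which depends only on $k$. We now account for the prize. Choose $\eta$ so small that $2(k+1)\eta k^2/\kappa\le1/k$. By Corollary~\ref{cor:bank}(a), any single vertex infects expected prize mass at most $\eta k^2<\kappa/2$. So the non-adaptive algorithm still takes $v_0$ and all the columns, and
\begin{equation}\label{eq:na}
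\sigma(S^g(k+1))\ge k.
\end{equation}

For $0\le t\le k$, let $Z_t$ be the largest conditional expected prize gain of any vertex, given the feedback of $v_0,\dots,v_{t-1}$. Seeding these vertices and then a maximizer never puts a key vertex after all the probes. Hence $\E Z_t\le\eta k^2$. By Markov's inequality, with probability at least $1-1/k$ every $Z_t$ is less than $\kappa/2$. So $\pi^g$ seeds $v_0,\dots,v_k$ with probability at least $1-2/k$. In that case its next seed is, in conditional expectation, at least as good as the key vertex of Corollary~\ref{cor:bank}(b). Therefore
\begin{equation}\label{eq:ad}
\sigma^\f(\pi^g,k+2)\ge(1-2/k-\eta)k^2\ge k^2-3k.
\end{equation}

Finally, let $\pi$ be any policy. Let $\lambda$ be the probability that its first $k+1$ seeds are $v_0,\dots,v_k$ in some order. On this event, those seeds miss all the private sets, of total mass $k\rho_k$. With $k+1$ seeds, no key vertex can follow all the probes. With $k+2$ seeds, one can do so only on this event. Corollary~\ref{cor:bank}(a) and $\eta k^2\le1$ give
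\[
\sigma^\f(\pi,k+1)\le k+5-\lambda k\rho_k,\qquad\sigma^\f(\pi,k+2)\le k+5+\lambda k^2 .
\]
By \eqref{eq:na} and \eqref{eq:ad}, the left side of \eqref{eq:tradeoff} is at most
\[
1+\frac5k-\lambda\rho_k+\frac{\lambda k^2+k+5}{e(k^2-3k)}.
\]
This tends to $1$ as $k\to\infty$, uniformly in $\lambda\in[0,1]$.
\end{proof}

\subsection{Comparison with the Adaptive Optimum}\label{sect:opt}
The guarantee of Chen et al.\ for $\pi^g$ holds at all budgets, but its benchmark is non-adaptive. No policy has a constant guarantee at all budgets against the adaptive optimum. Let $\mathrm{OPT}_k=\sup_\pi\sigma^\f(\pi,k)$.

\begin{theorem}\label{thm:opt}
For every $K\ge1$ and $\tau>0$, there is a mixture of \ICM{} and \LTM{} on which every policy $\pi$ satisfies
\[
\sum_{k=1}^K\frac{\sigma^\f(\pi,k)}{\mathrm{OPT}_k}\le1+\tau .
\]
\end{theorem}

So some term is at most $(1+\tau)/K$. Guessing the budget uniformly at random and acting optimally for it gives at least $1/K$ in every term.

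\begin{proof}
Let $\Lambda$ be a large integer. Take a vertex $s$ with mass $\Lambda$ attached. For $j=2,\dots,K$, take a separate bank with $j-1$ probes, prize $\Lambda^j$, $T=K$, and error $\eta=\Lambda^{-K}$. Then $\mathrm{OPT}_k\ge(1-\eta)\Lambda^k$.

Let $\lambda_1$ be the probability that the first seed of $\pi$ is $s$. For $j\ge2$, let $\lambda_j$ be the probability that it is a probe of bank $j$. With $k$ seeds, a key vertex of a bank $j>k$ cannot follow all its probes. For bank $k$, this can happen only if the first seed is one of its probes. Corollary~\ref{cor:bank}(a) gives
\[
\sigma^\f(\pi,k)\le\lambda_k\Lambda^k+K\Lambda^{k-1}+K .
\]
Divide by $(1-\eta)\Lambda^k$, sum over $k$, use $\sum_k\lambda_k\le1$, and let $\Lambda\to\infty$.
\end{proof}

\section{Infimum of Robust Greedy Adaptivity Gap}\label{sect:inf}
In this section the budget is fixed, and a policy may depend on it. Throughout, $\alpha=1-\varepsilon$.

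\begin{theorem}\label{thm:inf}
\leavevmode
\begin{enumerate}
\item[(a)] For every $\varepsilon\in[0,1)$, the infimum of $\Gamma_\varepsilon$ over all triggering models and budgets, with full-adoption feedback, is exactly $1-(1-\varepsilon)/e$.
\item[(b)] Let $0<\varepsilon\le1/10$. For each of \ICM{} and \LTM, and for each of full-adoption and myopic feedback,
\[
1-\frac{1-\varepsilon}e\le\inf\Gamma_\varepsilon\le1-\frac{1-\varepsilon}e+5\varepsilon^2 .
\]
\end{enumerate}
\end{theorem}

Section~\ref{sect:examples} gives the examples. Section~\ref{sect:lower} gives a policy that attains the bound, and then completes the proof.

\subsection{Tight Examples}\label{sect:examples}
Suppose the adaptive policy is forced to spend about $\alpha k$ seeds on rows of a grid with $k$ columns. It then cannot afford about $\alpha k$ of the columns, and each of these has a private part of mass about $1/e$. This accounts for the loss $\alpha/e$.

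The obstacle is that the rows must look better than the columns by a factor $1/\alpha$ with feedback, and worse by a factor $1/\alpha$ without it. The seed that causes this reversal must also infect very little, or it would dilute the loss. Locks have exactly this effect.

\begin{lemma}\label{lem:mix}
For every $\varepsilon\in[0,1)$ and $\tau>0$, there are a mixture of \ICM{} and \LTM{} and a budget for which $\Gamma_\varepsilon\le1-\alpha/e+\tau$ with full-adoption feedback.
\end{lemma}
\begin{proof}
Let $k$ be large and $m=\lceil\alpha k\rceil-2$, so that $m+1<\alpha k$. Choose an integer $N$ such that $n=mN$ satisfies $k/n<\alpha/2$. Put
\[
w_i=\frac1n\left(1-\frac1n\right)^{i-1}\quad(i=1,\dots,n),\qquad\rho=\left(1-\frac1n\right)^n,
\]
so that $\sum_iw_i+\rho=1$. Choose $\gamma>0$ so small that $m+1<\alpha(1-\gamma)k$, and so that $\eta=\gamma^2/(2n)$ satisfies $\eta k<\alpha/2$.

The budget is $k+1$. The instance is as follows, with IC vertices everywhere outside the trees.
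\begin{itemize}
\item There are $n$ copies of the tree of a lock from Lemma~\ref{lem:lock}, with one probe, $T=1$, and error $\eta$. Their roots are $r_1,\dots,r_n$. One vertex $s$ is the probe of every copy, and it has mass $\lceil2/\alpha\rceil$ attached.
\item For every set of $N$ copies and every selection of one key in each, there is a key vertex with the edges of the selected keys.
\item There are columns $u_1,\dots,u_k$. For all $i$ and $j$, a set of mass $w_i$ is attached to both $r_i$ and $u_j$. Each column also has a private set of mass $\rho$.
\end{itemize}
The total mass is $k+\lceil2/\alpha\rceil$.

Initially, a column has gain $1$, a tree vertex has gain at most $kw_1<\alpha/2$, and a key vertex has gain at most $\eta k<\alpha/2$. The gain of $s$ is at least $2/\alpha$, so $s$ is the only admissible first seed.

For a non-adaptive algorithm, every unseeded column then has gain at least $1-\eta>1/2$, whichever other columns have been seeded. By submodularity, all other gains stay below $\alpha/2$. So only columns are admissible, and every $\varepsilon$-greedy non-adaptive algorithm infects all the mass.

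Now fix an $\varepsilon$-greedy policy. In each copy, Lemma~\ref{lem:lock}(b) prescribes a key from the feedback of $s$. Let $F$ be the event that $s$ infects some root, or that some prescribed key together with $s$ fails to infect its root. Then $\Pr(F)\le2n\eta=\gamma^2$. The conditional probability of $F$ given the history is a nonnegative martingale. By Doob's maximal inequality, with probability at least $1-\gamma$ it stays below $\gamma$ throughout the run. Assume that it does. In particular, $s$ infects no root.

We claim that none of the next $m$ seeds is a column or a mass vertex. Suppose that $t<m$ seeds have followed $s$ and that the claim holds for them. Each affects at most $N$ copies, so at least $N$ roots are uninfected. Let $i_1<\dots<i_N$ be the smallest indices of uninfected roots, and let $g=w_{i_1}+\dots+w_{i_N}$. The key vertex that uses the prescribed keys in these copies has gain at least $(1-\gamma)kg$. Since $g\ge Nw_{i_N}$, a column has gain at most
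\[
g+\sum_{i>i_N}w_i+\rho=g+(n-1)w_{i_N}\le(m+1)g<\alpha(1-\gamma)kg .
\]
So neither a column nor a mass vertex is admissible, which proves the claim.

At most $k-m$ columns can be seeded afterwards, so at least $m$ private sets are missed. Hence
\[
\Gamma_\varepsilon\le1-\frac{(1-\gamma)m\rho}{k+\lceil2/\alpha\rceil}.
\]
The right side tends to $1-\alpha/e$ as $k\to\infty$ and $\gamma\to0$.
\end{proof}

Locks are not available in \ICM{} or \LTM{} alone. For small $\varepsilon$, we instead reverse the preference between rows and columns on a grid of constant size. We then pass the reversal along a sequence of growing grids. Taking the columns of one grid lowers the rows of the next just enough to exclude them.

\begin{lemma}\label{lem:pure}
Let $0<\varepsilon\le1/10$. For each of \ICM{} and \LTM, there are an instance and a budget for which $\Gamma_\varepsilon\le1-\alpha/e+5\varepsilon^2$ under both feedback models.
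\end{lemma}
\begin{proof}
Let $c\ge9$ be the largest integer less than $1/\varepsilon$. Put $\beta=1-1/c$ and $d=\lfloor c/2\rfloor$. Then
\begin{equation}\label{eq:beta}
\alpha-1.2\varepsilon^2\le\beta<\alpha,\qquad1-\frac1d\le\beta^2,\qquad d\beta^2-1\ge\frac{c-5}2 .
\end{equation}
Let $R$ be large. For $0\le i\le R$, put $J_i=c^3d^i$ and $h_i=\beta^{-2(R-i)}$, and put $J_{-1}=0$. Let $k=J_R$, $m=\beta k$, and $\rho_t=(1-1/m)^t$. The budget is $k+1$.

There are columns $u_1,\dots,u_k$, and $u_j$ belongs to \emph{stage} $i$ if $J_{i-1}<j\le J_i$. The rows come in \emph{blocks} $0,\dots,R$. The mass of a row in block $i$ is shared equally by the first $J_i$ columns.
\begin{itemize}
\item Block $i<R$ has $J_i\beta(1-\beta^2)$ rows, which is an integer, and each has mass $h_i/\beta$. It contributes $h_i-h_{i+1}$ to each of its columns.
\item Block $R$ has $m$ rows, and the $t$-th has mass $\rho_{t-1}/\beta$. It contributes $1-\rho_m$ to each column.
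\item Each column has a private set of mass $\rho_m$ attached.
\end{itemize}
Thus a column in stage $i$ has total mass $h_i$. Order the rows by block, and by index within a block. The masses have the following property.
\begin{quote}
($*$) For each row $v$ and each column, the column's shares of $v$ and of all later rows, together with its private set, have mass at most $\beta$ times the mass of $v$.
\end{quote}

In \ICM, the share of a column in a row is attached to both of them. In \LTM, the whole mass of a row $v$ in block $i$ is attached to $v$, and there is an edge $(u_j,v)$ of weight $1/J_i$ for each $j\le J_i$. In both models, the expected grid mass infected by a fixed set of rows and columns is the mass of their union.

Finally, fix a small rational $p>0$. Add a vertex $s$ with mass $4h_0/p$ attached. For each $j\le J_0$, add a vertex $y_j$ with mass $h_0/p$ attached. The edge $(s,y_j)$ has weight $1-p$. The edge $(u_j,y_j)$ has weight $1$ in \ICM{} and weight $p$ in \LTM. Every vertex other than $s$ has initial gain at most $2h_0/p$, so $s$ is the only admissible first seed.

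Consider an $\varepsilon$-greedy non-adaptive algorithm. After $s$, an unseeded column in stage $0$ has gain $2h_0$, and all other gains are at most $h_0/\beta<2\alpha h_0$. So it takes all of stage $0$, after which every $y_j$ has gain $0$. Suppose that, besides $s$, it has taken exactly the stages before some $i\ge1$ and a proper subset of stage $i$. An unseeded column in stage $i$ has gain $h_i$. The other gains are:
\begin{itemize}
\item at most $\beta^2h_i$ for a column in a later stage;
\item $0$ for a row in an earlier block;
\item at most $(1-1/d)h_i/\beta\le\beta h_i$ for a row in block $i$;
\item at most $h_{i+1}/\beta=\beta h_i$ for a row in a later block.
\end{itemize}
Since $\beta<\alpha$, the algorithm takes another column in stage $i$. By induction it takes all $k$ columns and infects all the mass.

Now consider an $\varepsilon$-greedy policy. With probability at least $1-J_0p$, all the edges $(s,y_j)$ are live, and both feedback models reveal this. Assume that it happens. As long as only $s$ and rows are seeded, the feedback reveals nothing about the triggering sets of the rows. By ($*$), every column then has gain at most $\beta$ times that of the first unseeded row. So only rows are admissible until the rows run out. There are at least $m$ rows, so at least $m$ private sets are missed. Hence
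\[
\Gamma_\varepsilon\le1-(1-J_0p)\,\frac{m\rho_m}{M},
\]
where $M$ is the total mass.

By \eqref{eq:beta}, the mass of the blocks before $R$ is
\[
\sum_{i<R}J_ih_i(1-\beta^2)\le\frac{(2/c)\,k}{d\beta^2-1}\le\frac{4k}{c(c-5)}\le12\varepsilon^2k ,
\]
where we used $c\ge0.9/\varepsilon$ and $c-5\ge0.4/\varepsilon$. The mass attached to $s$ and the $y_j$ is $(J_0+4)h_0/p$. This is $o(k)$ as $R\to\infty$, because $d\beta^2>1$. So $M\le(1+12\varepsilon^2+o(1))k$. Let $R\to\infty$ and then $p\to0$. In the limit, our bound on $\Gamma_\varepsilon$ is at most
\[
1-\frac{\beta}{e(1+12\varepsilon^2)}\le1-\frac{\alpha-13.2\varepsilon^2}e<1-\frac\alpha e+5\varepsilon^2 .\qedhere
\]
\end{proof}

\begin{remark}\label{rem:delta}
Suppose each step may choose an inadmissible vertex with probability at most $\delta$. In both examples, the non-adaptive algorithm infects all the mass when no step fails. By a union bound, the upper bounds on the ratio increase by $O(k\delta)$ when $k\delta$ is small. Since $k$ can be arbitrarily large, both lemmas remain true for $\delta=o(1/k)$, the condition used by Chen et al.
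\end{remark}

\subsection{Lower Bound}\label{sect:lower}
Fix a set $S^*$ of $k$ vertices. The policy \emph{anchored at $S^*$} looks at an unseeded vertex of $S^*$ with the largest gain. It seeds this vertex if it is admissible. Otherwise it seeds a vertex with the largest gain overall. This policy is $\varepsilon$-greedy, and it needs only the gains that $\pi^g$ already computes.

\begin{lemma}\label{lem:anchor}
For every triggering model, either feedback model, and every $\varepsilon\in[0,1)$, the first $k$ seeds of the policy anchored at $S^*$ have expected spread at least $(1-\alpha/e)\,\sigma(S^*)$.
\end{lemma}

The idea is to track the deficit relative to $S^*$. If $g$ of the steps leave $S^*$, they shrink the deficit by a factor $e^{-g/(\alpha k)}$. The other steps shrink it by a telescoping product equal to $g/k$. Since $g$ depends on the feedback, we argue by backward induction.

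\begin{proof}
For a history $H$ with seed set $S$, let $X(H)=\E[\,|I(S^*)|-|I(S)|\mid H\,]$. A step with gain $\Delta\ge0$ decreases $X$ by $\Delta$ in conditional expectation. Let $j$ be the number of unseeded vertices of $S^*$, and let $b$ be the number of steps left. Then $b\le j\le k$. In every outcome,
\[
I(S^*)\setminus I(S)\subseteq\bigcup_{v\in S^*\setminus S}\big(I(\{v\})\setminus I(S)\big).
\]
So if $j\ge1$, the best unseeded vertex of $S^*$ has gain at least $X(H)/j$.

Put $C(0,0)=1$ and, for $j\ge1$,
\[
C(j,b)=\max_{g\in\{0,\dots,b\}}\frac{j-b+g}{j}\,e^{-g/(\alpha k)}\in[0,1].
\]
For $1\le b\le j$, the definition gives
\begin{equation}\label{eq:rec}
\left(1-\frac1j\right)C(j-1,b-1)\le C(j,b),\qquad e^{-1/(\alpha k)}\,C(j,b-1)\le C(j,b).
\end{equation}

Let $X_{\mathrm{end}}$ be the value of $X$ after all $k$ steps. We show by induction on $b$ that
\[
\E[X_{\mathrm{end}}\mid H]\le C(j,b)\,X(H).
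\]
For $b=0$ this holds because $C(j,0)=1$. Let $b\ge1$. If $X(H)<0$, then $\E[X_{\mathrm{end}}\mid H]\le X(H)\le C(j,b)X(H)$.

Suppose $X(H)\ge0$. The next seed is determined by $H$. Let $\Delta$ be its gain. If the policy seeds the best vertex of $S^*$, then $\Delta\ge X(H)/j$, and the induction hypothesis gives
\[
\E[X_{\mathrm{end}}\mid H]\le C(j-1,b-1)\,(X(H)-\Delta)\le\left(1-\frac1j\right)C(j-1,b-1)\,X(H).
\]
Otherwise that vertex is inadmissible. The next seed then lies outside $S^*$, and $\alpha\Delta>X(H)/j\ge X(H)/k$. Hence
\[
\E[X_{\mathrm{end}}\mid H]\le C(j,b-1)\,(X(H)-\Delta)\le e^{-1/(\alpha k)}\,C(j,b-1)\,X(H).
\]
In both cases \eqref{eq:rec} completes the induction.

At the start, $X=\sigma(S^*)$ and $j=b=k$. The lemma follows because
\[
C(k,k)\le\max_{x\ge0}xe^{-x/\alpha}=\frac\alpha e .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inf}]
The exact non-adaptive greedy algorithm is $\varepsilon$-greedy. Anchor a policy at $S^g(k)$, padded to $k$ distinct vertices if necessary. Lemma~\ref{lem:anchor} gives $\Gamma_\varepsilon\ge1-\alpha/e$ on every instance, under either feedback model. Lemma~\ref{lem:mix} gives the matching upper bound in (a), and Lemma~\ref{lem:pure} gives the upper bound in (b).
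\end{proof}

\section{Supremum of Greedy Adaptivity Gap with Two Seeds}\label{sect:sup}
Chen et al.\ proved that the advantage of adaptive greedy stays unbounded when $k\to\infty$ and $\varepsilon=O(k^{-2-c})$ for a constant $c>0$. A single bank removes both conditions.

\begin{theorem}\label{thm:sup}
For every $\varepsilon\in[0,1)$ and $B>0$, there is a mixture of \ICM{} and \LTM{} on which every $\varepsilon$-greedy policy $\pi$ satisfies $\sigma^\f(\pi,2)\ge B\cdot\max_{|S|\le2}\sigma(S)$.
\end{theorem}
\begin{proof}
Let $\alpha=1-\varepsilon$, and let $P$ be a large integer. Take a bank with one probe $s$, prize $P$, $T=1$, and $\eta=1/P$. Attach mass $\lceil2/\alpha\rceil$ to $s$.

By Corollary~\ref{cor:bank}(a), every vertex other than $s$ has influence at most $1$, and $s$ has influence between $2/\alpha$ and $4/\alpha$. So every pair has influence at most $8/\alpha$, and $s$ is the only admissible first seed. After $s$, the key vertex of Corollary~\ref{cor:bank}(b) has expected gain at least $(1-2\eta)P=P-2$. The second seed of $\pi$ therefore gains at least $\alpha(P-2)$ in expectation. The ratio is at least $\alpha^2(P-2)/8$, which exceeds $B$ for large $P$.
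\end{proof}

\section{Conclusion and Open Problems}
For triggering models with full-adoption feedback, the $1/e$ loss of adaptive greedy is the worst-case price of its advantage. Keeping an $\alpha$ fraction of its spread at all budgets costs $\alpha/e$, and so does keeping an $\alpha$ fraction of the best gain at every step.

We have not proved either exact formula for \LTM{} alone. Our locks use IC leaves so that many keys can share a leaf, and we do not know whether this can be avoided. Theorem~\ref{thm:tradeoff}(a) cannot hold for \ICM{} with myopic feedback, because non-adaptive greedy is within a constant factor of the adaptive optimum there (Peng \& Chen, 2019). The exact trade-off for \ICM{} is open under both feedback models, as is the infimum of $\Gamma_\varepsilon$ for \ICM{} and \LTM{} when $\varepsilon$ is large. It would also be interesting to know how large an instance must be to satisfy \eqref{eq:tradeoff} for a given $\tau$.

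\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt}
\item Chen, W., \& Peng, B. (2019). On adaptivity gaps of influence maximization under the independent cascade model with full-adoption feedback. In \emph{ISAAC}.
\item Chen, W., Peng, B., Schoenebeck, G., \& Tao, B. (2022). Adaptive greedy versus non-adaptive greedy for influence maximization. \emph{Journal of Artificial Intelligence Research}, 74, 303--351. arXiv:1911.08164.
\item D'Angelo, G., Poddar, D., \& Vinci, C. (2023). Better bounds on the adaptivity gap of influence maximization under full-adoption feedback. \emph{Artificial Intelligence}, 318.
\item de Azevedo, G., \& Hennebelle, U. (2026). Adaptivity gaps for influence maximization: Percolation and depletion. arXiv:2611.39973.
\item Fujii, K., \& Sakaue, S. (2019). Beyond adaptive submodularity: Approximation guarantees of greedy policy with adaptive submodularity ratio. In \emph{ICML}.
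\item Golovin, D., \& Krause, A. (2011). Adaptive submodularity: Theory and applications in active learning and stochastic optimization. \emph{Journal of Artificial Intelligence Research}, 42, 427--486.
\item Kempe, D., Kleinberg, J., \& Tardos, \'E. (2003). Maximizing the spread of influence through a social network. In \emph{KDD}.
\item Mahdian, M., Nazerzadeh, H., \& Saberi, A. (2007). Allocating online advertisement space with unreliable estimates. In \emph{ACM Conference on Electronic Commerce}.
\item Nemhauser, G. L., Wolsey, L. A., \& Fisher, M. L. (1978). An analysis of approximations for maximizing submodular set functions---I. \emph{Mathematical Programming}, 14, 265--294.
\item Peng, B., \& Chen, W. (2019). Adaptive influence maximization with myopic feedback. In \emph{NeurIPS}.
\item Rubinstein, A., \& Zhao, J. (2022). Budget-smoothed analysis for submodular maximization. In \emph{ITCS}. arXiv:2102.05782.
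\end{list}

\end{document}
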